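\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\gs}{g^{\star}}
\newcommand{\hs}{h^{\star}}
\newcommand{\infn}[1]{\left\|#1\right\|_{\infty}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{A Short Proof of the Optimal Rate of Anchored Value Iteration\\ for Multichain MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Ryu proved that Anchored Value Iteration has $\mathcal{O}(1/k)$ Bellman and policy errors in every finite average-reward MDP, once $k$ exceeds a threshold $K$ that also enters the bound. We give a one-page, self-contained proof of their theorem with its original constants. The idea is to compare consecutive iterates with the weights $k-1$ and $k$. This cancels the term caused by a state-dependent average reward, so the iterations before and after $K$ need no separate treatment. The proof also gives more: the Bellman error is at most $\frac{12}{k+2}\infn{V^0-\hs}$ for every $k\ge0$, with no dependence on $K$, and the constant $12$ cannot be lowered.
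\end{abstract}

\section{Introduction}

Average-reward Markov decision processes (MDPs) describe control problems in which only long-run performance counts. When the optimal average reward is the same in all states, it can be subtracted from the Bellman operator without changing the residuals, and fixed-point theory supplies convergence rates. This reduction fails in a multichain MDP, where an action may lead to states of lower average reward. The main theorem of \citet[Theorem~2]{LR25} shows that Anchored Value Iteration (Anc-VI) still converges at the rate $\mathcal{O}(1/k)$. Their proof locates a time $K$ after which such actions are never greedy, estimates the error they cause before $K$, and follows its decay after $K$.

In this work, we show that this error does not have to be tracked at all. The resulting proof is much shorter and yields a stronger bound (Table~\ref{tab}).

\begin{table}[h]
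\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Work & Method & Bellman error after $k$ steps & Valid for\\
\hline
\citet{LR25} & Anc-VI & $(8D+K\infn{\gs})/(k+1)$ & $k>K$\\
\citet{ZC25} & Two-phase & $(26+o(1))D/k$ & a preset even $k$\\
\hline
Theorem~\ref{thm:main} & Anc-VI & $12D/(k+2)$ & all $k\ge0$\\
\hline
\end{tabular}
\caption{Rates for multichain MDPs, with $D=\infn{V^0-\hs}$. When $K=0$, Theorem~\ref{thm:main} gives $8D/(k+2)$.}
\label{tab}
\end{table}

\subsection{Notation and preliminaries}

We use the setting of \citet{LR25}. Inequalities and maxima of vectors are componentwise, and a scalar compared with a vector stands for a constant vector.

\paragraph{Average-reward MDPs.}
An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, transition probabilities $P(s'\,|\,s,a)$, and rewards $r(s,a)$. \emph{Multichain} and \emph{general} both mean that nothing else is assumed. A stationary, possibly randomized policy $\pi$ has a stochastic matrix $\cP^\pi$, a reward vector $r^\pi$, and an average reward
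\[
g^\pi=\liminf_{N\to\infty}\frac1N\sum_{t=0}^{N-1}(\cP^\pi)^tr^\pi .
\]
The Bellman operators are $T^\pi V=r^\pi+\cP^\pi V$ and $TV=\max_\pi T^\pi V$. A policy $\pi$ is \emph{greedy} for $V$ if $T^\pi V=TV$.

\paragraph{Modified Bellman equations.}
A pair $(\gs,\hs)$ \emph{solves the modified Bellman equations} if
\[
\cP^\pi\gs\le\gs\quad\text{and}\quad T^\pi\hs\le\hs+\gs\qquad\text{for every }\pi,
\]
and some policy $\pi^\star$ gives equality in both. Such a pair exists, and $\gs$ is the optimal average reward \citep[Section~9.1]{Put94}. Our proofs use only the definition. Set
\[
\epsilon=\inf\big\{\infn{\cP^\pi\gs-\gs}\;:\;\pi\text{ deterministic},\ \cP^\pi\gs\ne\gs\big\}\in(0,\infty],
\]
with $\inf\emptyset=\infty$ and $c/\infty=0$. Thus $\epsilon=\infty$ exactly when $\cP^\pi\gs=\gs$ for all policies. This includes unichain and weakly communicating MDPs, where $\gs$ is constant.

\subsection{Prior works}

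\paragraph{Fixed-point iterations.}
Anchoring goes back to \citet{Hal67}. For a nonexpansive map with a fixed point, \citet{SS17} obtained an $\mathcal O(1/k)$ residual by bounding first the iterates, then their successive differences, and then the residual. We follow the same order. \citet{CC23} studied the optimal weights in normed spaces, and \citet{LR23} applied anchoring to Bellman operators. For constant $\gs$, the reduction of Anc-VI to the fixed-point case appears in \citet{BC24} and \citet{LBC25}.

\paragraph{Multichain MDPs.}
To our knowledge, the only earlier proof of the multichain rate of Anc-VI is that of \citet[Appendix~G]{LR25}. It passes through eight lemmas and two intermediate theorems, which also cover general anchor weights. \citet{ZC25} removed the dependence on $K$ by changing the algorithm. They estimate $\gs$ with $n$ steps of value iteration and then run $n$ Halpern steps on the operator shifted by this estimate. \citet{WA26} extended that method to robust MDPs. The guarantees for this two-phase method do not apply to Anc-VI itself.

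\subsection{Contribution}

\paragraph{A short proof.}
We derive Theorem~2 of \citet{LR25} in full (Corollary~\ref{cor:LR}) from two short lemmas and one recursion. The bound on the Bellman error uses no threshold, no expansion of the iterates into matrix products, and no auxiliary stochastic matrices.

\paragraph{Optimality in the multichain setup.}
Theorem~\ref{thm:main} is free of $K$. It therefore matches the known complexity lower bound within a factor of $6$ for general MDPs. Proposition~\ref{prop:sharp} shows that its constant is the best possible for Anc-VI with these weights.

\section{Performance measures}

The \emph{Bellman error} of $V$ is $TV-V-\gs$, and the \emph{policy error} of $\pi$ is $\gs-g^\pi$. They are linked by a standard fact (compare \citealp[Theorem~8.5.5]{Put94}, and \citealp[Proposition~6]{LR25}), whose proof we include.

\begin{fact}\label{fact:policy}
If $\pi$ is greedy for $V$ and $\cP^\pi\gs=\gs$, then $\infn{\gs-g^\pi}\le\infn{TV-V-\gs}$.
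\end{fact}

\begin{proof}
Let $\delta=TV-V-\gs$. Then $r^\pi=\gs+\delta+V-\cP^\pi V$, so
\[
\frac1N\sum_{t=0}^{N-1}(\cP^\pi)^tr^\pi-\gs=\frac1N\sum_{t=0}^{N-1}(\cP^\pi)^t\delta+\frac{V-(\cP^\pi)^NV}{N}.
\]
On the right, the first term has norm at most $\infn\delta$ and the second tends to $0$.
\end{proof}

\section{Anchored Value Iteration}\label{sec:anc}

From an arbitrary $V^0$, Anchored Value Iteration computes
\begin{equation}
V^k=\frac{2}{k+2}V^0+\frac{k}{k+2}TV^{k-1},\qquad k=1,2,\dots \tag{Anc-VI}
\end{equation}
Let $\pi_k$ be any greedy policy for $V^k$. The following theorem is proved in Appendix~\ref{app:anc}.

\begin{theorem}\label{thm:main}
Let $(\gs,\hs)$ solve the modified Bellman equations of a general MDP, and let $D=\infn{V^0-\hs}$.
\begin{enumerate}
\item[(a)] For every $k\ge0$,
\[
-\frac{12D}{k+2}\le TV^k-V^k-\gs\le\frac{8D}{k+2}.
\]
If $\epsilon=\infty$, the constant $12$ can be replaced by $8$.
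\item[(b)] For every $k>6D/\epsilon$, we have $\infn{\gs-g^{\pi_k}}\le\infn{TV^k-V^k-\gs}$.
\end{enumerate}
\end{theorem}

The theorem of Lee and Ryu follows at once. Its case $\epsilon=\infty$ is their Corollary~2.

\begin{corollary}[{\citealp[Theorem~2]{LR25}}]\label{cor:LR}
In the setting of Theorem~\ref{thm:main}, let $K=(3\infn r+12D+3\infn{\gs})/\epsilon$. For every $k>K$,
\[
\infn{\gs-g^{\pi_k}}\le\infn{TV^k-V^k-\gs}\le\frac{8}{k+1}\infn{V^0-\hs}+\frac{K}{k+1}\infn{\gs}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:LR}]
Since $K\ge6D/\epsilon$, part (b) gives the first inequality. If $\epsilon=\infty$, part (a) with the constant $8$ gives the second. Otherwise $\epsilon\le2\infn{\gs}$, so $K\infn{\gs}\ge6D$. The right side is then at least $14D/(k+1)$, and part (a) again suffices.
\end{proof}

\paragraph{Discussion.}
The iterate $V^k$ stays within $D$ of $\hs+\frac k3\gs$. Relative to this point, a policy $\pi$ pays a penalty $\alpha^\pi+k\beta^\pi$ at step $k$, where $\alpha^\pi,\beta^\pi\ge0$ measure its slack in the two Bellman equations. The plain difference of steps $k$ and $k-1$ cancels $\alpha^\pi$ and leaves $-\beta^\pi$. This term is harmless in an upper bound, but in a lower bound it is what produces $K$. Taking $k-1$ times step $k$ minus $k$ times step $k-1$ instead cancels $\beta^\pi$ and leaves $+\alpha^\pi$, which is harmless in a lower bound. So we use one difference for each side.

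The second difference is the new ingredient. Comparison with the half-line $\hs+t\gs$ is classical \citep{Koh80} and is used by both \citet{LR25} and \citet{ZC25}. Bounding each side with a greedy policy follows \citet{LR23,LR25}. The earlier of these two papers also applies a greedy policy to a weighted combination of iterates, in an upper bound for operators that have a fixed point.

\section{Complexity lower bound}\label{sec:lower}

\paragraph{Optimality of Anc-VI.}
A sequence satisfies the \emph{span condition} if
\[
V^{i+1}\in V^0+\operatorname{span}\{TV^j-V^j:0\le j\le i\}\qquad\text{for all }i.
\]
Anc-VI does so by induction. For completeness we include the matching lower bound, in a form that contains Theorems~3 and~4 of \citet{LR25}. The construction and argument are theirs: we only delete an isolated state from the instance of their Theorem~4 (see also \citealp[Theorem~5]{LR23}). The proofs for this section are in Appendix~\ref{app:lower}.

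\begin{theorem}\label{thm:lower}
For $k\ge0$, $n\ge k+2$ and $V^0\in\mathbb R^n$, some unichain MDP with $n$ states and one action has a solution $(\gs,\hs)$, with $\hs\neq V^0$, such that
\[
\infn{\sum_{i=0}^kc_i(TV^i-V^i)-\gs}\ge\frac{2}{k+1}\infn{V^0-\hs}
\]
whenever $V^0,\dots,V^k$ satisfy the span condition and $\sum_{i=0}^kc_i=1$.
\end{theorem}

Taking $c_k=1$ shows that Anc-VI is optimal among such methods within a factor of $6$ for general MDPs, and within a factor of $4$ for weakly communicating MDPs.

\paragraph{Sharpness of the constant.}
The increase from $8$ to $12$ in Theorem~\ref{thm:main} is a property of the algorithm.

\begin{proposition}\label{prop:sharp}
For each $k$ there are an MDP, a solution $(\gs,\hs)$ and a starting point with $\infn{V^0-\hs}=1$ such that, along this family, Anc-VI satisfies $(k+2)\infn{TV^k-V^k-\gs}\to12$ as $k\to\infty$.
\end{proposition}

\section{Conclusion}

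A change of weights in the difference of consecutive iterates makes the multichain analysis of Anc-VI nearly as short as the fixed-point one. It also shows that the threshold $K$ is needed only to pass from the Bellman error to the policy error. We have treated the anchor weights $2/(k+2)$ of the main theorem of \citet{LR25}. Whether other weights narrow the gap between the constants $2$ and $12$ is left open.

\appendix

\section{Omitted proofs in Section~\ref{sec:anc}}\label{app:anc}

Center the iterates and their images by setting
\[
e_k=V^k-\hs-\tfrac k3\gs,\qquad f_k=TV^k-\hs-\tfrac{k+3}3\gs\qquad(k\ge0),
\]
and put $e_{-1}=f_{-1}=0$. The Bellman error of $V^k$ is $f_k-e_k$. The slacks
\[
\alpha^\pi=\hs+\gs-T^\pi\hs,\qquad \beta^\pi=\tfrac13(\gs-\cP^\pi\gs)
\]
are nonnegative, and both vanish for $\pi=\pi^\star$. For $k\ge0$, the definitions of Anc-VI and of $T$ become
\begin{align}
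(k+2)e_k&=2e_0+kf_{k-1},\label{eq:e}\\
f_k&=\max_\pi\{\cP^\pi e_k-\alpha^\pi-k\beta^\pi\},\label{eq:f}
\end{align}
and the maximum is attained by exactly the greedy policies for $V^k$.

\begin{lemma}\label{lem:bounded}
For all $k\ge0$, $\infn{f_k}\le\infn{e_k}\le D$.
\end{lemma}

\begin{proof}
By \eqref{eq:f}, $\cP^{\pi^\star}e_k\le f_k\le\cP^{\pi_k}e_k$, which gives the first inequality. The second follows by induction from \eqref{eq:e} and $\infn{e_0}=D$.
\end{proof}

For $\sigma\in\{0,1\}$ and $k\ge0$, define the weighted differences
\[
x_k=(k-\sigma)e_k-ke_{k-1},\qquad y_k=(k-\sigma)f_k-kf_{k-1}.
\]
The next lemma is the key step.

\begin{lemma}\label{lem:key}
Let $k\ge1$. If $\sigma=0$, then $y_k\le\cP^{\pi_k}x_k$. If $\sigma=1$ or $\epsilon=\infty$, then $y_k\ge\cP^{\pi_{k-1}}x_k$.
\end{lemma}

\begin{proof}
In $y_k$, replace the two maxima \eqref{eq:f} by their values at a common policy $\pi$. The result is
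\[
\cP^\pi x_k+\sigma\alpha^\pi-(1-\sigma)k\beta^\pi .
\]
For $\pi=\pi_k$, the replacement preserves $f_k$ and can only lower $f_{k-1}$, so the result is at least $y_k$. For $\pi=\pi_{k-1}$, it preserves $f_{k-1}$ and can only lower $f_k$, so the result is at most $y_k$. Now use $\alpha^\pi,\beta^\pi\ge0$, and $\beta^\pi=0$ when $\epsilon=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) For all $k\ge0$,
\begin{align}
(k+2)(f_k-e_k)&=y_k+\big[(2+\sigma)f_k-2e_0\big],\label{eq:res}\\
(k+2)x_{k+1}&=(k+1)y_k+\big[(2+\sigma)e_{k+1}-(2+2\sigma)e_0\big].\label{eq:rec}
\end{align}
Indeed, \eqref{eq:e} gives $y_k=(k-\sigma)f_k-(k+2)e_k+2e_0$, which is \eqref{eq:res}. For \eqref{eq:rec}, multiply this expression for $y_k$ by $k+1$, substitute $(k+1)f_k=(k+3)e_{k+1}-2e_0$, and use $(k-\sigma)(k+3)=(k+2)(k+1-\sigma)-(2+\sigma)$. By Lemma~\ref{lem:bounded}, the brackets in \eqref{eq:res} and \eqref{eq:rec} have norms at most $(4+\sigma)D$ and $(4+3\sigma)D$, respectively, and $\infn{y_0}\le D$.

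\emph{Upper bound.} Take $\sigma=0$. If $y_k\le4D$, then $x_{k+1}\le4D$ by \eqref{eq:rec}, and so $y_{k+1}\le4D$ by Lemma~\ref{lem:key}. Hence $y_k\le4D$ for all $k$, and \eqref{eq:res} gives $(k+2)(f_k-e_k)\le8D$.

\emph{Lower bound.} Take $\sigma=0$ if $\epsilon=\infty$ and $\sigma=1$ otherwise, and let $C=(4+3\sigma)D$. If $y_k\ge-C$, then $x_{k+1}\ge-C$ by \eqref{eq:rec}, and so $y_{k+1}\ge-C$ by Lemma~\ref{lem:key}. Hence $y_k\ge-C$ for all $k$, and \eqref{eq:res} gives $(k+2)(f_k-e_k)\ge-(8+4\sigma)D$.

(b) Let $\pi$ be a deterministic greedy policy for $V^k$. By \eqref{eq:f} and Lemma~\ref{lem:bounded},
\[
0\le k\beta^\pi\le\cP^\pi e_k-f_k\le2D.
\]
Thus $\infn{\cP^\pi\gs-\gs}\le6D/k<\epsilon$, which forces $\cP^\pi\gs=\gs$. Every greedy policy is a convex combination of deterministic greedy policies, so $\cP^{\pi_k}\gs=\gs$ as well. Fact~\ref{fact:policy} completes the proof.
\end{proof}

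\section{Omitted proofs in Section~\ref{sec:lower}}\label{app:lower}

Nothing in this appendix is needed for Theorem~\ref{thm:main} or Corollary~\ref{cor:LR}.

\subsection{Proof of Theorem~\ref{thm:lower}}

On the states $1,\dots,n$, let $\cP$ send $j$ to $\max\{j-1,1\}$. This chain is unichain. Let $u$ be the indicator vector of state $2$, and take $r=u+V^0-\cP V^0$. Then
\[
TV-V=u+(\cP-I)(V-V^0).
\]
So $\gs=0$ and $\hs=V^0+(-\frac12,\frac12,\dots,\frac12)$ form a solution, with $\infn{V^0-\hs}=\frac12$.

Let $i\le k$, and suppose that $w=V^i-V^0$ vanishes outside $\{2,\dots,i+1\}$, as it does for $i=0$. Then $TV^i-V^i$ vanishes outside $\{2,\dots,i+2\}$, and its entries sum to $1+w(1)-w(n)=1$. By the span condition and induction, this holds for every $i\le k$. Therefore $\sum_ic_i(TV^i-V^i)$ has at most $k+1$ nonzero entries, and they sum to $1$. One of them is at least $1/(k+1)$. \qed

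\subsection{Proof of Proposition~\ref{prop:sharp}}

Take states $0,\dots,k$ and absorbing states $0',\dots,k'$. In a state $j\ge1$, one action \emph{exits} to $j'$ and the other \emph{continues} to $j-1$. In state $0$, both actions exit to $0'$. Every action in $j$ or $j'$ earns $\sum_{i=1}^j\frac{12}{i(i+2)}$. Let $\gs$ be this reward vector and $\hs=0$. This pair is a solution, with $\pi^\star$ the policy that always exits. Let $V^0$ equal $1$ on the unprimed states and $-1$ on the primed ones, so that $D=1$.

By \eqref{eq:e} and \eqref{eq:f}, $e_i=f_i=-1$ on the primed states for all $i\ge0$. Hence $f_i(0)=-1$ and
\[
f_i(j)=\max\Big\{-1,\ e_i(j-1)-\frac{4i}{j(j+2)}\Big\}\qquad(1\le j\le k).
\]
On the unprimed states, \eqref{eq:e} and Lemma~\ref{lem:bounded} give $e_i\ge-1+\frac4{i+2}$, with equality wherever $f_{i-1}=-1$. So continuing is greedy in state $j$ at all steps $i\le j$, and induction on $j$ gives
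\[
f_j(j)=-1,\qquad e_{j+1}(j)=-1+\frac4{j+3}.
\]

Take $\sigma=1$. Continuing is greedy in state $j$ at both steps $j-1$ and $j$, so $y_j(j)=x_j(j-1)$ for $j\ge1$. Then \eqref{eq:rec}, at step $j$ and state $j$, reads
\[
(j+2)\,y_{j+1}(j+1)=(j+1)\,y_j(j)-7+\frac{12}{j+3}\qquad(0\le j<k).
\]
Summing from $y_0(0)=1$ yields $(k+1)y_k(k)=1-7k+\sum_{j=0}^{k-1}\frac{12}{j+3}$, so $y_k(k)\to-7$. By \eqref{eq:res},
\[
(k+2)(f_k-e_k)(k)=y_k(k)-5\longrightarrow-12 .
\]
Together with Theorem~\ref{thm:main}(a), this proves the claim. \qed

\end{document}
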